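# Planning at the locally optimal rate in Markov decision processes with a generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model are needed to find an $\epsilon$-optimal action at one state of a discounted Markov decision process. The planners StOP and TrailBlazer come with problem-dependent upper bounds on the exponent of $1/\epsilon$, and these bounds are not tight. We show that every MDP has a well-defined local minimax exponent, and we give one algorithm, ResP (Residual Planning), that attains it on every MDP. ResP needs neither prior knowledge of the dynamics nor a bound on the number of next states. The matching lower bound applies even to planners that are told the MDP and only have to handle an arbitrarily small neighbourhood of it.

## 1 Introduction

### 1.1 Problem formulation

Let $M$ be a Markov decision process (MDP) with a countable state space, at most $K$ actions per state, random rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $\Gamma=1/(1-\gamma)$. We write $r$ for the mean reward, $P$ for the transition kernel, and $V,Q$ for the optimal value functions. The *gap* of action $u$ at state $x$ is $g(x,u)=V(x)-Q(x,u)$, and $u$ is *$\epsilon$-optimal* if its gap is at most $\epsilon$. The largest number of next states of a state-action pair is denoted $N$. We allow $N=\infty$.

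A planner knows $K$ and $\gamma$. It sees the MDP only through a *generative model*, each call to which returns a fresh reward and next state for a chosen state and action. Given a state $x_0$ and $\epsilon,\delta\in(0,1)$, the planner must output an $\epsilon$-optimal action at $x_0$ with probability at least $1-\delta$. Its *sample complexity* is the number of calls it makes. We seek the best possible exponent of $1/\epsilon$ for each individual MDP.

### 1.2 Related work

Sparse sampling [13] works for every $N$, at a cost that is quasi-polynomial in $1/\epsilon$. Optimistic planners have polynomial bounds that adapt to the quantity of near-optimal nodes. They were developed for deterministic systems [11], open-loop policies [5] and known models [6].

Our starting point is the StOP algorithm of Szörényi, Kedenburg and Munos [18]. For finite $N$, their main theorem gives the bound
$$(1/\epsilon)^{2+\frac{\ln\kappa}{\ln(1/\gamma)}+o(1)},$$
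with a problem-dependent $\kappa\le KN$. They ask for adaptive planners whose complexity does not depend on $N$.

The closest later result is TrailBlazer, by Grill, Valko and Munos [9]. Its exponent is $\max\{2,\ln(N\kappa')/\ln(1/\gamma)\}$, with a problem-dependent $\kappa'\le K$. A second bound has exponent $2+d$ for any $N$, but $d$ can be infinite. MDP-GapE [12] has gap-dependent guarantees for finite $N$.

Beck, Jentzen, Kleinberg and Kruse [2] obtain polynomial cost on arbitrary state spaces by multilevel Monte Carlo [8]. Their method does not adapt to the gaps. Belomestny determines the exponent up to constant factors for a class of Lipschitz MDPs [3], and exactly for three smoothness classes [4]. None of these works identifies the optimal exponent of an arbitrary given MDP.

We borrow several ideas. Our optimality criterion is local minimaxity in the style of Hájek [10]; a related criterion is used for tabular MDPs in [14]. The algorithm uses reward shaping [16], correction of a reference value function [17], multilevel sampling [2, 8] and action elimination [7]. One proof splits a distribution into atoms and dust, as Kingman does [15]. Growth rates of query complexity under recursion are studied for Boolean functions in [1].

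### 1.3 The main results of the paper

We attach to $M$ and $x_0$ a number $\alpha(M)\in[2,\infty)$ that depends only on the trees formed by the near-optimal actions. With probability $1-\delta$, ResP finds an $\epsilon$-optimal action using
$$\ln(2/\delta)\,(1/\epsilon)^{\alpha(M)+o(1)} \tag{1}$$
calls (Theorem 3).

This exponent is optimal for every $M$ with a tie at $x_0$. Any planner that succeeds on a neighbourhood of $M$, however small, needs $(1/\epsilon)^{\alpha(M)}$ calls somewhere in that neighbourhood, up to logarithmic factors (Theorem 4). Without a tie, the cost of ResP stays bounded as $\epsilon\to0$. So no guarantee that holds uniformly near $M$, whichever complexity measure it uses, has a smaller exponent than ours.

The exponent is defined through a query problem with known dynamics. The following cases show how it behaves. They are proved in Appendix E.

- **Finite $N$.** Here $\alpha(M)$ is the maximum of $2$ and the corresponding exponent for exact rewards and known transitions (Theorem 5). Noise and unknown dynamics therefore cost nothing in the exponent once it exceeds $2$. In particular, $\alpha(M)\le\max\{2,\ln\nu/\ln(1/\gamma)\}$, where $\nu\le KN$ is the growth rate of the number of near-optimal nodes.

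- **Arbitrary $N$.** Let $\bar\kappa\le K$ be the growth rate of the total probability weight of the near-optimal nodes. For an absolute constant $C_0$, we have $\alpha(M)\le\beta$ whenever $\beta>2$ and
$$C_0\,\bar\kappa\,\ln(2K)\,\frac{\beta^4}{(\beta-2)^2}\,\gamma^\beta<1. \tag{2}$$

- **Worst case.** ResP attains the minimax exponent for each $K\ge2$, $\gamma$ and $N\le\infty$. By (2), this exponent is bounded in $N$, whereas the worst-case bounds of StOP and TrailBlazer have exponents growing like $\ln N$.

- **Deterministic and almost deterministic MDPs.** If $N=1$, then $\alpha(M)=\max\{2,\ln\nu/\ln(1/\gamma)\}$. If every transition has an outcome of probability at least $1-\tau$, then $\alpha(M)\le\max\{2,\ln K/\ln(1/\gamma)\}+o(1)$ as $\tau\to0$, uniformly in $N$.

- **Rare ties.** Suppose that the probability of moving to a state with two $\Delta$-optimal actions tends to zero with $\Delta$, uniformly over near-optimal pairs. Then $\alpha(M)=2$. The corresponding result in [9] assumes a rate $O(\Delta^b)$ with $b>2$.

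### 1.4 The structure of the paper

Section 2 presents the algorithm and Section 3 states its guarantees. Running time is treated in Section 4, and Section 5 concludes. All proofs are in the appendices.

## 2 ResP: Residual Planning

### 2.1 Planning trees and the labelling game

A *tree* has a root node. Each node $s$ has between $1$ and $K$ actions, and each *pair* $e=(s,u)$ has countably many child nodes, with positive probabilities that sum to one. Trees have infinite depth unless we cut them at some depth, in which case the leaves have value $0$.

The *planning tree* of an MDP has the histories as its nodes. As in [9, 18], different histories are different nodes even if they end in the same state. Let $\mathcal T_\Delta(x)$ be the planning tree from $x$ restricted to $\Delta$-optimal actions. Let $X_\Delta$ be the set of states that occur in $\mathcal T_\Delta(x_0)$, and put
$$\mathcal F_\Delta=\{\mathcal T_\Delta(x):x\in X_\Delta\}.$$

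A nonempty family of trees is *hereditary* if it contains the subtree below each node of each of its members. The family $\mathcal F_\Delta$ is hereditary. A tree *fits in* a family if it can be obtained from a member by deleting actions.

A *labelling* $f$ gives each pair of a tree $\mathcal T$ a number in $[0,1]$. Let $V_f$ be the optimal discounted value of the root when these numbers are the rewards. In the *labelling game*, a player knows $\mathcal T$ with its probabilities, but not $f$. A query at any pair $e$ returns an independent coin with mean $f(e)$.

Let $R(\mathcal T,\rho)$ be the least $q$ such that some randomized strategy with at most $q$ queries estimates $V_f$ within $\rho$, with probability at least $9/10$, for every $f$. Put $R_{\mathcal F}(\rho)=\sup_{\mathcal T\in\mathcal F}R(\mathcal T,\rho)$.

### 2.2 The algorithm

If a function $w$ approximates $V$, then $V-w$ is the value function for the shaped rewards $r+\gamma Pw-w$. After clipping and rescaling, estimating $V-w$ is a labelling game. ResP samples a shallow tree, computes a near-optimal strategy for the game on that tree, and answers the strategy's queries by recursive calls of lower accuracy.

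The recursive procedure `Value`$(s,j)$ estimates $V(s)$ within $\eta_j=\Gamma2^{-j}$. It has a depth parameter $h$ that stays fixed through the recursion. Set
$$\rho=\gamma^h,\qquad b=\Big\lfloor\log_2\frac1{45\Gamma\rho}\Big\rfloor .$$
We require $h\ge h_0$, where $h_0$ is the least depth with $b\ge1$. In particular $\rho\le1/90$.

Round $j$ of the main loop uses a depth $h_j$ that grows slowly with $j$ and is specified in Section 4. Below, $x_0^u$ is a copy of $x_0$ at which only $u$ is available, so that $V(x_0^u)=Q(x_0,u)$.

**Algorithm 1.** `ResP`$(x_0,\epsilon,\delta)$

Let $A$ be the set of actions at $x_0$. For $j=1,2,\dots$:

1. For each $u\in A$, start $\lceil72\ln(2Kj^2/\delta)\rceil$ independent runs of `Value`$(x_0^u,j)$ with $h=h_j$. Advance them in turn, one call at a time, until at least two thirds have ended. Let $\hat Q(u)$ be the median of their outputs.
2. Remove from $A$ each $u$ with $\hat Q(u)<\max_{u'\in A}\hat Q(u')-2\eta_j$.
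3. If $|A|=1$ or $2\eta_j\le\epsilon$, return a maximizer of $\hat Q$ over $A$.

#### 2.2.1 The reference function and its coins

Fix $j\ge1$, and put $k=\max\{j-b,0\}$ and $\eta=\eta_k$. Write $[z]_c$ for $z$ clipped to $[-c,c]$.

Let $Y_0(s)=0$. For $1\le i\le k$, let $Y_i(s)$ be the median of independent runs of `Value`$(s,i)$, their number being the least odd integer above $6\ln(100\cdot4^{k-i})$. Define
$$I_i(s)=[Y_i(s)-Y_{i-1}(s)]_{3\eta_i},\qquad w(s)=\sum_{i=1}^k\mathbb E\,I_i(s).$$
The reference function $w$ is deterministic. The algorithm does not know it, but can sample it without bias. Put
$$m_i=\lceil144\ln(2/\rho)\rceil\,(1+k-i)^2\,4^{k-i},\qquad 0\le i\le k.$$
For $e=(s,u)$, let $Z(e)$ be the sum of the following independent averages:

- the average of $m_0$ rewards drawn at $e$;
- for each $1\le i\le k$, the average of $m_i$ independent copies of $\gamma I_i(s')-I_i(s)$, each with a fresh successor $s'$ of $e$.

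The procedure `Coin`$(e)$ draws a fresh $Z(e)$ and returns a Bernoulli variable with parameter $\frac12+[Z(e)]_{5\eta}/(10\eta)$.

#### 2.2.2 Sample trees

A *sample tree* of width $B$ is grown from a node by drawing $B$ successors at each pair, merging equal successors, and giving them their empirical probabilities $\hat P$. We take the least $B$ that satisfies (4) and (5) below. It depends only on $h$, $K$ and $\gamma$.

**Algorithm 2.** `Value`$(s,j)$

If $j=0$, return $0$. Otherwise:

1. Draw a sample tree of depth $h$ and width $B$ from $s$.
2. Use sparse sampling to estimate $Q$ within $\rho/4$ at all its pairs, with total failure probability at most $e^{-j^2}/50$. Delete every action whose estimate is more than $\rho/2$ below the best at its node. Call the result $\hat{\mathcal T}$.
3. Compute a strategy for $\hat{\mathcal T}$ that makes at most $R(\hat{\mathcal T},2\rho)$ queries and, for every labelling, has error at most $4\rho$ with probability at least $0.88$ (Lemma 6(d)).
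4. Run it, answering each query $e$ with `Coin`$(e)$. Let $y$ be its output.
5. Let $\hat w$ be the sum, over $1\le i\le k$, of the average of $\lceil\rho^{-2}\rceil m_i$ independent copies of $I_i(s)$.
6. Return $\hat w+10\eta\,\big(y-(1-\rho)\Gamma/2\big)$.

## 3 Analysis

We begin with consistency, which is proved in Appendix B.

**Theorem 1.** *On every MDP, the output of ResP is $\epsilon$-optimal with probability at least $1-\delta$.*

The complexity bound rests on the fact that the labelling game has an exponent, and that its cost at any single accuracy bounds this exponent from above.

**Proposition 2.** *For every hereditary family $\mathcal F$, the limit*
$$\alpha(\mathcal F)=\lim_{\rho\to0}\frac{\ln R_{\mathcal F}(\rho)}{\ln(1/\rho)}$$
*exists and lies in $[2,\infty)$. There are $c,\rho_0>0$, depending only on $K$ and $\gamma$, such that*
$$R_{\mathcal F}(\rho)\ge c\,\rho^{-\alpha(\mathcal F)}/\ln^5(1/\rho)\qquad\text{for all }\rho\le\rho_0. \tag{3}$$

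By Lemma 6(a), $\alpha(\mathcal F_\Delta)$ is nondecreasing in $\Delta$. We define
$$\alpha(M)=\lim_{\Delta\to0}\alpha(\mathcal F_\Delta).$$

A *$\Delta$-perturbation* of $M$ is an MDP whose states are histories starting at $x_0$, with the same actions as $M$, such that at every pair:

- the reward law and the next-state law are each within $\Delta$ of those of $M$ in total variation;
- no state outside $X_\Delta$ is more likely than it is under $M$.

The second condition prevents a perturbation from importing an unrelated hard problem. The planning tree of $M$ is itself a $\Delta$-perturbation, so the next theorem implies (1).

**Theorem 3.** *For every $M$, $x_0$ and $\xi>0$, there are $\Delta>0$ and $C$ with the following property. On every $\Delta$-perturbation of $M$, and for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ ResP returns an $\epsilon$-optimal action after at most*
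$$C\ln(2/\delta)\,\epsilon^{-\alpha(M)-\xi}$$
*calls. If $M$ has a unique optimal action at $x_0$, the bound can be replaced by $C\ln(2/\delta)$.*

Proposition 2 and Theorem 3 are proved in Appendix C.

For the converse, let $n_\Delta(\epsilon)$ be the least $n$ such that some algorithm with at most $n$ calls returns an $\epsilon$-optimal action at $x_0$, with probability at least $9/10$, on every $\Delta$-perturbation of $M$. This algorithm may depend on $M$, $\Delta$ and $\epsilon$, and it may call the model at any pair.

**Theorem 4.** *Suppose that $M$ has at least two optimal actions at $x_0$. For every $\Delta\in(0,1)$ there is $c>0$ such that, for all small $\epsilon$,*
$$n_\Delta(\epsilon)\ge c\,\epsilon^{-\alpha(M)}/\ln^7(1/\epsilon).$$

The proof is in Appendix D. For such $M$, Theorems 3 and 4 together give
$$\lim_{\Delta\to0}\liminf_{\epsilon\to0}\frac{\ln n_\Delta(\epsilon)}{\ln(1/\epsilon)}=\lim_{\Delta\to0}\limsup_{\epsilon\to0}\frac{\ln n_\Delta(\epsilon)}{\ln(1/\epsilon)}=\alpha(M).$$

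Finally, define $R^0_{\mathcal F}$ like $R_{\mathcal F}$, but with queries that return $f(e)$ exactly.

**Theorem 5.** *If $\mathcal F$ is hereditary and each of its pairs has at most $N<\infty$ children, then*
$$\alpha(\mathcal F)=\max\Big\{2,\ \liminf_{\rho\to0}\frac{\ln R^0_{\mathcal F}(\rho)}{\ln(1/\rho)}\Big\}.$$

## 4 Efficiency

Step 3 of `Value` solves linear programs whose size is bounded in terms of $h$, $K$ and $\gamma$. Let $F$ be a computable nondecreasing function of $h$ that bounds both this work and the prefactor in Lemma 10. We let $h_j$ be the largest $h\in[h_0,j]$ with $F(h)\le j$, or $h_0$ if there is none. Then $h_j\to\infty$ and $F(h_j)=O(j)$.

Every invocation of `Value` with $j\ge1$ calls the model at least once, and ResP has $O(\ln(2/\epsilon))$ rounds. Counted in real arithmetic operations, its running time therefore exceeds its sample complexity by a factor $O(\ln(2/\epsilon))$.

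The function $F$ given by our proof grows like a tower of exponentials, so the $o(1)$ term in (1) decays extremely slowly. We do not propose ResP as a practical method.

## 5 Concluding remarks

A single planner attains the local minimax exponent of every discounted MDP, whatever the number of next states.

Two features of this statement should be kept in mind. First, perturbations may depend on the history. The lower bound therefore does not cover planners that are promised a small or smooth state space and share samples between nodes. Second, optimality is over neighbourhoods. The branching factors of [9, 18] are measured from $x_0$ in $M$ alone, and they can give a smaller exponent at $M$ than is possible on any neighbourhood of it. Running such a planner alongside ResP and taking the first answer keeps both bounds, at the price of doubling the cost and $\delta$.

We have no closed form for $\alpha(M)$ in general. It also remains open whether the factor $\epsilon^{-o(1)}$ can be made small enough for practical use.

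## A Standard tools

Unless stated otherwise, constants depend only on $K$ and $\gamma$.

Hoeffding's inequality says that a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum l_i^2)$. It follows that the median of $O(\ln(1/p))$ independent estimates, each accurate with probability at least $3/4$, fails with probability at most $p$. The median of five estimates raises a success probability of $0.8$ above $0.9$.

We use sparse sampling [13], amplified by medians, in the following form. At any state of any MDP, all $Q$-values can be estimated within $\rho$, with probability $1-p$, from $S(\rho)\ln(2/p)$ calls. Here $S(\rho)$ is computable from $\rho$, $K$ and $\gamma$.

Call two trees *$\tau$-close* if they have the same root, the same actions at their common nodes, and transition laws within $\tau$ in total variation at their common pairs.

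**Lemma 6.**

(a) *Deleting actions, or cutting the tree at some depth, does not increase $R(\cdot,\rho)$ or $R^0(\cdot,\rho)$.*

(b) *If $\mathcal T$ and $\mathcal T'$ are $\tau$-close, then $R(\mathcal T',\rho+\tau\Gamma^2)\le R(\mathcal T,\rho)$.*

(c) *There is a computable $\bar q(\rho)$ with $R(\mathcal T,\rho)\le\bar q(\rho)$ for all trees. For trees of infinite depth and $\rho\le1/90$, we also have $R(\mathcal T,\rho)\ge c\rho^{-2}$.*

(d) *For a finite tree, the strategy required in step 3 of `Value` exists and can be computed.*

*Proof.* (a) Give the label $0$ to everything that was removed. Values are nonnegative, so $V_f$ does not change.

(b) Transfer a labelling of $\mathcal T'$ to $\mathcal T$, using $0$ outside the common pairs. Let $d$ be the supremum of the value differences at common nodes. Coupling the transitions gives $d\le\gamma(\tau\Gamma+d)$, so $d\le\tau\Gamma^2$.

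(c) The upper bound is sparse sampling. For the lower bound, the constant labellings $\frac12\pm2\rho/\Gamma$ have values $4\rho$ apart, and their coins have Kullback–Leibler divergence $O(\rho^2)$. Apply the chain rule and Pinsker's inequality.

(d) For $q=0,1,\dots$, consider the finitely many deterministic strategies with at most $q$ queries and outputs in $\rho\mathbb Z\cap[0,\Gamma]$. Look for a mixture of them that has error at most $3\rho$, with probability $9/10$, on every labelling in a grid of mesh $\min\{\rho/\Gamma,1/(50(q+1))\}$. This is a finite linear program. It is feasible at $q=R(\hat{\mathcal T},2\rho)$, as one sees by clipping and rounding the output of an optimal strategy. Take the first feasible $q$. Rounding an arbitrary labelling to the grid changes $V_f$ by at most $\rho$, and changes the law of the answers by at most $1/50$ in total variation. ∎

## B Proof of the consistency result (Theorem 1)

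The first lemma shows that a shallow tree with clipped, shaped rewards recovers $V-w$.

**Lemma 7.** *Let $D=V-w$ satisfy $|D|\le2\eta$, and put $a(e)=r(e)+\gamma Pw(e)-w(s)$ for $e=(s,u)$. Then $a\le4\eta$ at all pairs, and $a\ge-4\eta$ at optimal pairs.*

*Consider a subtree of depth $h$ of the planning tree, with probabilities $\hat P$, that contains an optimal action at each inner node. Suppose that rewards $\tilde a$ on it satisfy:*

- *$\tilde a\le\max\{a,-4\eta\}+\rho\eta$ and $|(\hat P-P)D|\le\rho\eta$ at all pairs;*
- *$\tilde a\ge a-\rho\eta$ at optimal pairs.*

*Then the value of its root $s$ under $\tilde a$ is within $4\Gamma\rho\eta$ of $D(s)$.*

*Proof.* We have $a(e)=-g(e)+D(s)-\gamma PD(e)$, which gives the first claim. The same identity shows that $\tilde a(e)+\gamma\hat PD(e)-D(s)$ is at most $2\rho\eta$ at every pair, and at least $-2\rho\eta$ at optimal pairs. So $D$ satisfies the Bellman equation of the subtree up to $2\rho\eta$. By backward induction, the error at the root is at most $2\Gamma\rho\eta+2\gamma^h\eta\le4\Gamma\rho\eta$. ∎

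**Lemma 8.** *For every $h\ge h_0$, the output of `Value`$(s,j)$ is within $\eta_j$ of $V(s)$ with probability at least $4/5$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $0\le V\le\Gamma$.

*The reference function.* By the induction hypothesis and Hoeffding's inequality, $|Y_i-V|>\eta_i$ has probability at most $4^{i-k}/100$. To evaluate $w$, we may form all the $I_i$ from one independent sequence $Y_1,\dots,Y_k$.

If no $Y_i$ fails, no clipping occurs and $\sum_iI_i=Y_k$ is within $\eta$ of $V$. If the first failure is at $i$, the sum equals $Y_{i-1}+\sum_{l\ge i}I_l$, which is within $2\eta_i+6\eta_i$ of $V$. Hence, at every node,
$$|w-V|\le\eta+\sum_{i=1}^k8\eta_i\,4^{i-k}/100\le2\eta .$$

*The coins.* The mean of $Z(e)$ is $a(e)$. Its summands at level $i$ have ranges of length at most $12\eta_i/m_i$. With $L=\ln(2/\rho)$, the squares of all these lengths sum to at most $2\eta^2/L$. Therefore
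$$\mathbb P(|Z-a|>z\eta)\le2e^{-Lz^2},\qquad \mathbb E\big(|Z-a|-\eta\big)_+\le2\eta e^{-L}/L\le\rho\eta .$$
Put $\tilde a=\mathbb E[Z]_{5\eta}$, the mean of the clipped variable. If $|a|\le4\eta$, the last bound gives $|\tilde a-a|\le\rho\eta$. If $a<-4\eta$, shifting $Z$ up to mean $-4\eta$ shows that $\tilde a\le-4\eta+\rho\eta$. So $\tilde a$ meets the conditions of Lemma 7. The answers in step 4 are independent coins for the fixed labelling $f=\frac12+\tilde a/(10\eta)$.

*The output.* The sample tree has at most $h(KB)^h$ pairs, and $D$ is deterministic. So $|(\hat P-P)D|\le\rho\eta$ holds at all its pairs with probability at least $0.98$, provided that
$$2h(KB)^h\,e^{-B\rho^2/8}\le1/50. \tag{4}$$
Step 2 keeps all optimal actions with probability at least $0.98$. Step 4 gives $|y-V_f|\le4\rho$ with probability at least $0.88$. By Hoeffding's inequality, $|\hat w-w(s)|>\rho\eta$ has probability at most $2e^{-L}\le1/90$.

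All four events hold with probability at least $4/5$. The value of $\hat{\mathcal T}$ under $\tilde a$ is $10\eta(V_f-(1-\rho)\Gamma/2)$. By Lemma 7, the total error is then at most
$$(1+40+4\Gamma)\rho\eta\le45\Gamma\rho\eta\le2^{-b}\eta_k\le\eta_j .\qquad∎$$

*Proof of Theorem 1.* Call a run in round $j$ *good* if, when run to completion, it has error at most $\eta_j$ and uses at most $20$ times its expected number of calls. By Lemma 8 and Markov's inequality, a run is good with probability at least $3/4$.

Let $\mathcal E$ be the event that more than two thirds of the runs are good, in every round and for every surviving action. Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\sum_j\delta/(2j^2)\ge1-\delta$.

On $\mathcal E$, good runs form a strict majority of the finished ones, so $|\hat Q(u)-Q(x_0,u)|\le\eta_j$. Optimal actions are then never removed, and the survivors of round $j$ have gap at most $4\eta_j$. A sole survivor is optimal, and a maximizer of $\hat Q$ has gap at most $2\eta_j$. ∎

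## C Proof of the sample complexity (Proposition 2 and Theorem 3)

The key to adaptivity is that the game on a sample tree is hardly more difficult than the game on the true tree. This holds uniformly in $N$, even when the sample misses almost all successors.

**Lemma 9.** *Let $\mathcal T$ have depth $h$, and let $\hat{\mathcal T}$ be a sample tree of $\mathcal T$ whose width satisfies (5). With probability at least $1-1/\bar q(\rho)$,*
$$R(\hat{\mathcal T},2\rho)\le5R(\mathcal T,\rho).$$

*Proof.* Put $\tau=\rho/(30\Gamma hK^h)$.

*Types.* We sort the trees of depth $d$ into a finite number $T_d$ of types, starting from $T_0=1$. At a root pair of a tree of depth $d$, call a child *heavy* if its probability is at least $\tau^2$, and *light* otherwise. Partition the children into *cells*: each heavy child is a cell on its own, and the light children are grouped by the type of their subtrees. There are at most $\ell_d=\tau^{-2}+T_{d-1}$ cells.

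The type of the tree records, for each root action and each of its cells:

- whether the cell is heavy or light;
- the type of its members;
- its mass, rounded down to a multiple of $\tau/\ell_d$.

The number $T_d$ of possible records is finite and computable.

Let $\ell=\max_{d\le h}\ell_d$. Call $\hat{\mathcal T}$ *faithful* if, at each of its pairs, the empirical mass of each cell of $\mathcal T$ is within $\tau/\ell$ of its true mass. By Hoeffding's inequality, this fails with probability at most $1/\bar q(\rho)$ when
$$2\ell h(KB)^h\,e^{-2B\tau^2/\ell^2}\le1/\bar q(\rho). \tag{5}$$

*Embedding.* Let $\hat{\mathcal U}$ be a faithful sample of a tree $\mathcal U$ of depth $d\le h$, and let $\mathcal S$ have the same type as $\mathcal U$. We claim that there is a random map $\pi$ from the pairs of $\mathcal S$ to the pairs of $\hat{\mathcal U}$ and a symbol $\bot$, such that for every labelling $f$ of $\hat{\mathcal U}$, extended by $f(\bot)=0$,
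$$\mathbb E\,\big|V_{f\circ\pi}(\mathcal S)-V_f(\hat{\mathcal U})\big|\le E_d,\qquad E_0=0,\quad E_d=K(3\Gamma\tau+E_{d-1}).$$

We construct $\pi$ by induction on $d$. Match the root actions of $\mathcal S$ and $\mathcal U$, and their cells, according to the common type. Send each root pair to its match. Independently for each child $z$ of a root pair of $\mathcal S$, draw a node $z'$ from the empirical law $\hat P$ conditioned on the matching cell. The subtrees of $\mathcal S$ at $z$ and of $\mathcal U$ at $z'$ have the same type, so the induction hypothesis defines $\pi$ below $z$. If the matching cell has empirical mass zero, set $z'=\bot$ and map everything below $z$ to $\bot$.

Fix a root pair of $\mathcal S$, with probabilities $p(z)$. Let $v(z')\in[0,\Gamma]$ be the value of $z'$ in $\hat{\mathcal U}$, with $v(\bot)=0$, and consider $\sum_zp(z)v(z')$.

- The mass of a cell of $\mathcal S$ is within $2\tau/\ell_d$ of the empirical mass of its match. So the mean of the sum is within $2\Gamma\tau$ of $\hat Pv$.
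- The terms for heavy children are deterministic. So the variance is at most $\Gamma^2\sum_{z\text{ light}}p(z)^2\le\Gamma^2\tau^2$.
- Replacing each $v(z')$ by the value of $z$ under $f\circ\pi$ changes the sum by at most $E_{d-1}$ in $L^1$.

Adding these errors over the at most $K$ root actions proves the claim.

*Conclusion.* Take $\mathcal S=\mathcal U=\mathcal T$. Since $E_h\le3\Gamma\tau hK^h=\rho/10$, the two values differ by at most $\rho$ with probability at least $9/10$. To play on $\hat{\mathcal T}$, draw $\pi$ and run the optimal strategy for $\mathcal T$, answering a query at $e$ by a query at $\pi(e)$, or by $0$ if $\pi(e)=\bot$. The error is at most $2\rho$ with probability at least $0.8$. Take the median of five repetitions. ∎

**Lemma 10.** *There are a constant $C_2$ and a computable function $F$ with the following property. Let $\mathcal F$ be hereditary, and define $\beta_h$ by*
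$$2^{\beta_hb}=C_2h^5R_{\mathcal F}(\gamma^h).$$
*If $\mathcal T_\rho(s)$ fits in $\mathcal F$, then `Value`$(s,j)$ makes at most $F(h)2^{\beta_hj}$ calls in expectation.*

*Proof.* Let $c_j$ be the supremum of the expected cost over the MDPs and nodes under consideration, and put
$$\Sigma_k=\sum_{i=0}^k(1+k-i)^34^{k-i}(1+c_i).$$
Steps 1 and 2 cost at most a computable function of $h$ times $j^2$. As long as the recursive calls stay among the nodes under consideration, one coin costs $O(h\Sigma_k)$ in expectation, and step 5 costs $O(\rho^{-2}h\Sigma_k)$.

*Solving the recurrence.* We will obtain inequalities of the form
$$1+c_j\le Gj^2+C_1hq\,\Sigma_k\qquad(j\ge1), \tag{6}$$
where $G\ge1$ is a computable function of $h$ and $c\rho^{-2}\le q\le\bar q(\rho)$. Define $\beta$ by $2^{\beta b}=C_2h^5q$. Since $4^b\le\rho^{-2}$, a large $C_2$ ensures $\beta\ge2+1/b$. Hence
$$\sum_{l\ge0}(1+l)^32^{-(\beta-2)l}\le C_3h^4 .$$
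Take also $C_2\ge2C_1C_3$, and put $A=2G+2C_1h\bar q(\rho)$.

We claim that $1+c_j\le A2^{\beta j}$. For $j\le b$ this follows from $c_0=0$ and $\Sigma_0=1$. For $j>b$, induction gives $\Sigma_k\le C_3h^4A2^{\beta(j-b)}$. Each term on the right of (6) is then at most $A2^{\beta j}/2$.

*Arbitrary nodes.* The strategy never makes more than $\bar q(\rho)$ queries. So (6) holds with $q=\bar q(\rho)$ for all nodes of all MDPs. Thus the expected cost is at most $F_1(h)2^{F_1(h)j}$ for a computable $F_1$, even conditionally on the outcome of steps 1 and 2.

*Nodes whose tree fits in $\mathcal F$.* A failure of step 2 contributes at most $e^{-j^2}F_1(h)2^{F_1(h)j}$ to the expected cost. This is bounded over $j$ by a computable function of $h$, which we absorb into $G$.

If step 2 succeeds, only $\rho$-optimal actions remain. Every recursive call is then made at a node of $\mathcal T_\rho(s)$, whose own tree again fits in $\mathcal F$. Moreover, $\hat{\mathcal T}$ is obtained by deleting actions from the restriction of the sample tree to $\rho$-optimal actions. That restriction is a sample tree of $\mathcal T_\rho(s)$ cut at depth $h$. By Lemmas 6(a) and 9, this case contributes at most $5R_{\mathcal F}(\rho)+1$ queries in expectation. Each coin uses fresh randomness, so (6) holds with $q=R_{\mathcal F}(\rho)$. ∎

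*Proof of Proposition 2.* A labelled tree from $\mathcal F$ is an MDP with Bernoulli rewards, and a player can simulate one call to it with one query. Run `Value`, abort it after $20F(h)2^{\beta_hj}$ calls, and take the median of a constant number of repetitions. Lemmas 8 and 10 give
$$R_{\mathcal F}(\eta_j)=O\big(F(h)2^{\beta_hj}\big).$$
Hence the upper limit $\bar\alpha$ of $\ln R_{\mathcal F}(\rho)/\ln(1/\rho)$ satisfies $\bar\alpha\le\beta_h$ for every $h\ge h_0$.

Taking $h=h_0$ and using Lemma 6(c) bounds $\bar\alpha$ in terms of $K$ and $\gamma$. For general $h$ we get
$$C_2h^5R_{\mathcal F}(\gamma^h)\ge2^{\bar\alpha b}\ge(90\Gamma\gamma^h)^{-\bar\alpha}.$$
Since $R_{\mathcal F}$ is monotone, this gives (3) with exponent $\bar\alpha$. The limit therefore exists. It is at least $2$ by Lemma 6(c). ∎

Inequality (3) makes the exponent stable under small changes of the dynamics.

**Lemma 11.** *For hereditary $\mathcal F$ and $\xi>0$, there is $\tau>0$ with the following property. If $\mathcal G$ is hereditary and each of its trees is $\tau$-close to a tree that fits in $\mathcal F$, then $\alpha(\mathcal G)\le\alpha(\mathcal F)+\xi$.*

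*Proof.* Put $\rho=\tau\Gamma^2$. By (3) and Lemma 6(a,b),
$$\frac{c\,(2\rho)^{-\alpha(\mathcal G)}}{\ln^5(1/(2\rho))}\le R_{\mathcal G}(2\rho)\le R_{\mathcal F}(\rho)=\rho^{-\alpha(\mathcal F)+o(1)} .$$
Neither $c$ nor the $o(1)$ term depends on $\mathcal G$. Take $\tau$ small. ∎

**Lemma 12.** *For hereditary $\mathcal G$ and $\Delta,\xi>0$, there is $C=C(\mathcal G,\Delta,\xi)$ with the following property. On every MDP whose tree $\mathcal T_\Delta(x_0)$ fits in $\mathcal G$, ResP makes at most $C\ln(2/\delta)\epsilon^{-\alpha(\mathcal G)-\xi}$ calls on the event $\mathcal E$.*

*Proof.* On $\mathcal E$, the cost of an action in round $j$ is $O(\ln(2Kj^2/\delta))$ times the expected cost of one run.

Choose $j_0$ such that $4\eta_{j-1}\le\Delta$ and $\gamma^{h_j}\le\Delta$ for all $j\ge j_0$. The rounds before $j_0$ cost at most a constant times $\ln(2/\delta)$, by Lemma 10 for the family of all trees.

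In later rounds every surviving action is $\Delta$-optimal, so Lemma 10 applies with $\mathcal G$. One run then has expected cost $O(j2^{\beta_{h_j}j})$, and $\beta_{h_j}\to\alpha(\mathcal G)$ by Proposition 2. The last round has $2^j\le4\Gamma/\epsilon$. Summing over the rounds finishes the proof. ∎

*Proof of Theorem 3.* Choose $\Delta_0$ with $\alpha(\mathcal F_{\Delta_0})\le\alpha(M)+\xi/3$, and let $\Delta\le\Delta_0/(3\Gamma^2)$.

In a $\Delta$-perturbation, the function $V$ satisfies the Bellman equation up to $\Delta+\gamma\Delta\Gamma=\Delta\Gamma$. So values and $Q$-values move by at most $\Delta\Gamma^2$, and gaps by at most $2\Delta\Gamma^2$. The $\Delta$-optimal actions of the perturbation are therefore $\Delta_0$-optimal in $M$. By induction on the depth, they reach only states in $X_{\Delta_0}$.

Let $\mathcal G$ consist of the subtrees at all nodes of the $\Delta$-optimal trees of all $\Delta$-perturbations. This family is hereditary. A member rooted at state $x$ is $\Delta$-close to the tree obtained from $\mathcal T_{\Delta_0}(x)$ by deleting, at the common nodes, the actions that the member lacks. For small $\Delta$, Lemma 11 gives $\alpha(\mathcal G)\le\alpha(M)+2\xi/3$. Now apply Lemma 12 with $\xi/3$, and recall that the output is $\epsilon$-optimal on $\mathcal E$.

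If the optimal action at $x_0$ is unique, then for small $\Delta$ the other gaps at $x_0$ are bounded away from zero over all perturbations. On $\mathcal E$, only one action survives after a bounded number of rounds. ∎

## D Proof of the lower bound (Theorem 4)

We use a planner for the neighbourhood to play the labelling game on each tree of $\mathcal F_{\Delta/2}$.

Let $u,u'$ be two optimal actions at $x_0$. Fix a state $x\in X_{\Delta/2}$, a labelling $f$ of $\mathcal T=\mathcal T_{\Delta/2}(x)$, and a threshold $t\in[0,\Gamma]$. Put $\lambda=\Delta/(2\Gamma)$ and $\mu=1/(4\Gamma)$.

*The perturbation.* At the root pair $(x_0,u)$, move to $x$ with probability $\lambda$, and otherwise follow $P$. The child with state $x$ now has some probability $p\ge\lambda$. We identify the $\Delta/2$-optimal tree of $M$ below this child with $\mathcal T$. All other transitions are unchanged. Put
$$\zeta=(1-\Delta)\gamma\lambda\big(V(x)-PV(x_0,u)\big),$$
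so that $|\zeta|\le\Delta/2$.

At every pair, keep the original reward with probability $1-\Delta$. With probability $\Delta$, replace it by:

- $(1-\Delta)g(e)/\Delta+\mu\cdot\mathrm{Bernoulli}(f(e))$ at a pair $e$ of $\mathcal T$;
- $\frac12-\zeta/\Delta$ at the root pair $(x_0,u)$;
- $\frac12+\gamma p\mu t$ at the root pair $(x_0,u')$;
- $0$ at all other pairs.

All replacements lie in $[0,1]$, so this is a $\Delta$-perturbation. A player who knows $M$, $x$ and $t$ can simulate any call to it with at most one query to $f$.

*Its values.* Nodes other than the root that lie outside $\mathcal T$ have value $(1-\Delta)V$. A node $s$ of $\mathcal T$ has value $(1-\Delta)V(s)+\Delta\mu V_f(s)$, where $V_f(s)$ is its value under $f$. Indeed, for actions in $\mathcal T$ the added mean reward $(1-\Delta)g$ cancels the gap, while an action that leaves $\mathcal T$ is worth at most $(1-\Delta)V(s)$. So these functions solve the Bellman equation.

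Put $v_0=(1-\Delta)V(x_0)+\Delta/2$. The root actions have values
$$Q'(u)=v_0+\gamma p\Delta\mu\,V_f,\qquad Q'(u')=v_0+\gamma p\Delta\mu\,t,$$
and every other action is worth at most $v_0-\Delta/2$.

*The reduction.* Let $\epsilon<\Delta/2$ and $\eta=\epsilon/(\gamma\lambda\Delta\mu)$. Run the algorithm that defines $n_\Delta(\epsilon)$. If it returns $u$, conclude that $V_f\ge t-\eta$. Otherwise conclude that $V_f\le t+\eta$. The conclusion is true with probability at least $9/10$.

Now bisect on $t$ for $O(\ln(1/\eta))$ steps, deciding each step by a majority of $O(\ln(1/\eta))$ runs. With probability at least $9/10$, every majority conclusion is true. In that case $V_f$ stays within $\eta$ of the current interval, and we obtain it within $2\eta$. Since $x$ was arbitrary,
$$R_{\mathcal F_{\Delta/2}}(2\eta)\le O\big(\ln^2(1/\eta)\big)\,n_\Delta(\epsilon).$$
The theorem follows from (3) and $\alpha(\mathcal F_{\Delta/2})\ge\alpha(M)$. ∎

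## E Worst case and special cases

For a tree $\mathcal T$, let $N_d(\mathcal T)$ be the number of nodes at depth $d$. Let $W_d(\mathcal T)$ be the sum, over these nodes, of the product of the transition probabilities along the path from the root. Define
$$\nu=\lim_{\Delta\to0}\limsup_{d\to\infty}\sup_{\mathcal T\in\mathcal F_\Delta}N_d(\mathcal T)^{1/d},\qquad \bar\kappa=\lim_{\Delta\to0}\limsup_{d\to\infty}\sup_{\mathcal T\in\mathcal F_\Delta}W_d(\mathcal T)^{1/d}.$$
Then $1\le\nu\le KN$ and $1\le\bar\kappa\le K$.

### E.1 Finite $N$ (proof of Theorem 5)

An exact query can simulate a coin, so $R_{\mathcal F}\ge R^0_{\mathcal F}$. Together with $\alpha(\mathcal F)\ge2$, this gives one inequality.

For the other, fix a large $h$, put $\rho=\gamma^h$, and let $\eta\le\Gamma$. Constants may now depend on $N$. Play the game on a tree of $\mathcal F$ as follows.

1. Estimate all labels in the top $h$ levels within $\rho\eta$, with probability $0.95$. This takes $A_h\eta^{-2}$ queries, where $A_h$ does not depend on $\eta$. Call the estimates $\hat f$.
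2. For each node $s$ of depth at most $h$, let $w(s)$ be the median of $O(h)$ estimates of its value at accuracy $\eta$. All these medians are accurate with probability $0.95$. Compute $w(s)$ only when it is first needed, and store it.
3. Put $\tilde a=[\hat f+\gamma Pw-w]_{5\eta}$. On the tree cut at depth $h$, run the optimal strategy with exact queries and accuracy $\rho$ for the labels $\frac12+\tilde a/(10\eta)$. Each query needs at most $N+1$ values of $w$.
4. Rescale the output as in step 6 of `Value`, with $w$ at the root in place of $\hat w$.

Lemma 7 applies with $\hat P=P$, and the error is at most $14\Gamma\rho\eta$ with probability at least $0.8$. Taking a median of five gives
$$R_{\mathcal F}(14\Gamma\rho\eta)\le5A_h\eta^{-2}+Ch\,R^0_{\mathcal F}(\rho)\,R_{\mathcal F}(\eta).$$
Iterating in $\eta$ yields
$$\alpha(\mathcal F)\le\max\Big\{2,\ \frac{\ln\big(ChR^0_{\mathcal F}(\rho)\big)}{\ln(1/(14\Gamma\rho))}\Big\}.$$
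Take the lower limit as $h\to\infty$, using the monotonicity of $R^0_{\mathcal F}$. ∎

Reading every label above depth $d$ determines the value within $\Gamma\gamma^d$. Theorem 5 therefore gives $\alpha(M)\le\max\{2,\ln\nu/\ln(1/\gamma)\}$.

### E.2 Arbitrary $N$ (proof of (2))

This is a multilevel estimate in the manner of [2]. Fix $\beta>2$ satisfying (2). Put
$$S=\sum_{i\ge0}2^{-i(\beta-2)/2}\le\frac{2\beta}{\beta-2},\qquad A=882\beta^2S,$$
and let $J$ be the least odd integer that is at least $\max\{3,\log_2K\}$.

We build estimators $U_\varepsilon(s)$ for the labelling game with root mean square error at most $\varepsilon$. For $\varepsilon\ge\Gamma$, take $U_\varepsilon=0$. Otherwise put $\varepsilon_i=2^i(1-1/\beta)\varepsilon/\gamma$ and $\sigma=\varepsilon/(7\beta)$. For large $C_0$, condition (2) gives $\gamma^\beta<1/4\le(1-1/\beta)^\beta$. So $\varepsilon_0/\varepsilon$ is a constant above $1$, and the recursion below ends.

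For each action, average $\lceil\sigma^{-2}\rceil$ coins. For each $i\ge0$ with $\varepsilon_i<\Gamma$, add $\gamma$ times the average of $\lceil A2^{i(\beta+2)/2}\rceil$ independent copies of $U_{\varepsilon_i}(s')-U_{\varepsilon_{i+1}}(s')$, where $s'$ is a random successor. The means telescope, so the bias is at most $\gamma\varepsilon_0=(1-1/\beta)\varepsilon$. The variance is at most $\sigma^2/4+9\varepsilon^2S/A\le\sigma^2$.

Take the median of $J$ such estimates for each action, and let $U_\varepsilon(s)$ be the largest median. For $z\ge4$, Chebyshev's inequality shows that some median is more than $z\sigma$ from the mean of its estimates with probability at most $K(2/z)^J\le(4/z)^3$. The largest deviation thus has second moment at most $48\sigma^2$. The total error is at most $(1-1/\beta)\varepsilon+7\sigma=\varepsilon$.

If the expected cost of $U_\varepsilon(s')$ is at most $\phi(s')\varepsilon^{-\beta}$, then the recursive calls for one estimate at a pair $e$ cost at most
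$$4AS\varepsilon_0^{-\beta}\,P\phi(e)\le16AS\gamma^\beta\varepsilon^{-\beta}\,P\phi(e).$$
Put $\vartheta=16JAS\gamma^\beta$. By induction, the expected cost at the root of $\mathcal T$ is at most
$$C_\beta\,\varepsilon^{-\beta}\sum_{d\ge0}\vartheta^dW_d(\mathcal T).$$
For large $C_0$, condition (2) gives $\vartheta\bar\kappa<1$. The sum is then bounded on $\mathcal F_\Delta$ for small $\Delta$. Markov's inequality, applied to the cost and to the squared error, gives $R_{\mathcal F_\Delta}(5\varepsilon)=O(\varepsilon^{-\beta})$. Hence $\alpha(M)\le\beta$. ∎

### E.3 Worst case

Let $\mathcal F_{K,N}$ be the family of all trees with at most $K$ actions per node and $N$ children per pair. By Lemma 12, ResP has exponent at most $\alpha(\mathcal F_{K,N})$, uniformly over the corresponding MDPs.

Conversely, take a root with two actions of reward zero. Let one lead to a labelled tree and the other to a chain with constant reward $t/\Gamma$. The bisection of Appendix D shows that no planner has a smaller exponent.

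### E.4 Deterministic and almost deterministic MDPs

Let $N=1$. The labelling that is $1$ below one node of depth $d$ and $0$ elsewhere has value $\Gamma\gamma^d$. A strategy of accuracy $\gamma^d/3$ must distinguish each such labelling from the zero labelling. On the zero labelling, it must therefore query below each node of depth $d$ with probability at least $0.8$. Hence $R(\mathcal T,\gamma^d/3)\ge0.8N_d(\mathcal T)$. Together with Section E.1, this gives $\alpha(M)=\max\{2,\ln\nu/\ln(1/\gamma)\}$.

If every transition has an outcome of probability at least $1-\tau$, then every tree of $\mathcal F_\Delta$ is $\tau$-close to a deterministic tree. Apply Lemma 11 to $\mathcal F_{K,1}$, whose exponent is $\max\{2,\ln K/\ln(1/\gamma)\}$.

### E.5 Rare ties

Let $\tau(\Delta)$ be the supremum, over the pairs of $\mathcal T_\Delta(x_0)$, of the probability that the next state has at least two $\Delta$-optimal actions. Assume that $\tau(\Delta)\to0$ as $\Delta\to0$.

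Condition every transition on reaching a node with a single action. This shows that each tree of $\mathcal F_\Delta$ is $\tau(\Delta)$-close to a tree with no choice of action below the root. Such trees form a hereditary family, which has exponent $2$ because averaging rollouts suffices. Lemma 11 gives $\alpha(M)=2$.
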